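# Tight Lower Bounds for Universal Gradient Methods in Traffic Assignment: Generic Stable Dynamics Instances and a Class of Beckmann Instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kubentayeva and Gasnikov proved that the universal gradient method (UGM) and the universal method of similar triangles (UMST) pass a duality gap test for traffic equilibrium in $O(\varepsilon^{-2})$ iterations. We determine how far this bound can be improved when the instance and the initial line search parameter are fixed and $\varepsilon\to0$. For the stable dynamics model, take any network with unique free-flow shortest routes, and any congested, strictly feasible capacity vector outside finitely many hyperplanes and quadrics. Then both methods need $\Theta(\varepsilon^{-2})$ iterations, provided that the auxiliary flow in the test is not already optimal for uniformly reduced capacities. For the Beckmann model with convex BPR costs, the bound for UMST improves to $O(\varepsilon^{-1}\log\varepsilon^{-1})$ on every network. This order is exact, and UGM needs $\Theta(\varepsilon^{-2})$ iterations, whenever the free-flow routes are unique, one of them is not shortest at equilibrium, and the equilibrium flow is not all-or-nothing.

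## 1 Introduction

Equilibria in the Beckmann model (Beckmann et al., 1956) and in the stable dynamics model (Nesterov and de Palma, 2003) can be found by minimizing a non-smooth dual function of the link times. Kubentayeva and Gasnikov (2020), cited below as [KG], apply UGM (Nesterov, 2015) and UMST (Gasnikov and Nesterov, 2018) to this function. They recover flows by averaging and stop when a duality gap falls to $\varepsilon$. For each method and each model they bound the number of iterations $N_{stop}$ by $O(\varepsilon^{-2})$. Later work quotes the same bound for UMST in both models (Kubentayeva et al., 2023).

There are reasons to suspect that this bound is pessimistic. The classical $\varepsilon^{-2}$ lower bound (Nemirovski and Yudin, 1983) uses functions whose dimension grows as $\varepsilon\to0$, so it says nothing about a fixed network. Baimurzina et al. (2019) observed running times proportional to $\varepsilon^{-1}$ for UMST in traffic assignment. A recent survey (Gasnikov et al., 2026, Section 16) treats the observed acceleration as an empirical effect: the line search takes long steps while the shortest paths do not change.

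We obtain the following orders of $N_{stop}$, under the assumptions of the indicated theorems.

| | UGM | UMST |
|---|---|---|
| Stable dynamics, generic capacities (Theorem 3.1) | $\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-2})$ |
| Beckmann, a free-flow route is no longer shortest and the flow splits (Theorem 3.4) | $\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-1}\log\varepsilon^{-1})$ |

The **main contributions** are these.

- In the stable dynamics model, on every network with unique free-flow routes, almost every congested and strictly feasible capacity vector is hard for both methods. The averaged flows violate the capacities by $\Omega(N^{-1/2})$ at every iteration $N$ up to order $\varepsilon^{-2}$.
- The bound of [KG] is quadratic in the inverse capacity margin of their auxiliary flow. For UGM on each of these instances, we show that the asymptotic dependence is linear.
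- In the Beckmann model with convex BPR costs, we improve the bound for the unmodified UMST. Under the assumptions of Theorem 3.4, not even the logarithm can be removed.

The closest precedent for a lower bound on a broad class of fixed instances is the theorem of Canon and Cullum (1968) on the Frank–Wolfe method. For dual subgradient methods with a constant step and a locally polyhedral dual function, Supittayapornpong et al. (2014) improve $O(\varepsilon^{-2})$ to $O(\varepsilon^{-1})$ by leaving the transient out of the average. So it is known that early iterates slow down averaging. The difficulty here is to rule out that the line search and momentum of UMST compensate with long steps.

A version of UGM is known to adapt to strong convexity of the composite term when accuracy is measured by the value at the best iterate (Guigues et al., 2024, Theorem 2.2 and the references there). Our Beckmann upper bound is an analogue for UMST and the duality gap, in the spirit of the duality between subgradient and Frank–Wolfe methods (Bach, 2015). Our lower bound shows that the averages of UGM do not adapt in this way.

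Section 2 states the problems. Section 3 describes the methods and gives the results. Section 4 contains an example, and Section 5 concludes. Proofs are in the Appendix.

## 2 Problem statement

Consider a directed network with link set $E$, free-flow times $\bar t>0$ and capacities $\bar f>0$. Origin–destination pairs have fixed demands with total $d$. Let $F\subset\mathbb R_+^E$ be the finite set of *all-or-nothing* link flows, in which each pair sends its whole demand along one simple path. The feasible link flows form $\operatorname{conv}F$. Put
$$\Phi(t)=-\min_{f\in F}\langle f,t\rangle,\qquad D(f,t)=\langle f,t\rangle+\Phi(t).$$
For feasible $f$, the number $D(f,t)\ge0$ is the total time lost by not using shortest routes. We call $f\in F$ an *assignment at $t$* if $D(f,t)=0$.

In both models the dual problem is to minimize $Q=\Phi+h$ over $t\ge\bar t$, with $h$ given below. Thus
$$h(t)-\langle f,t\rangle=Q(t)-D(f,t).\tag{1}$$
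Let $f^*$ and $t^*$ be primal and dual solutions. Put $Q^*=Q(t^*)$, $\lambda=t^*-\bar t$ and $R=\|\lambda\|$. Norms are Euclidean.

Let $M=\sqrt2\max_{f\in F}\|f\|$. Then $M\le\sqrt{2H}\,d$ if every route has at most $H$ links. The diameter of $F$ is at most $M$, so an assignment $f$ at $y$ satisfies
$$D(f,t)\le M\|t-y\|.\tag{2}$$

**Beckmann model.** The link costs are the BPR functions $\tau_e(f_e)=\bar t_e(1+\rho(f_e/\bar f_e)^{1/\mu})$. Throughout, $\rho>0$ and $0<\mu\le1$. The primal problem is to minimize $\Psi(f)=\sum_e\int_0^{f_e}\tau_e$ over $\operatorname{conv}F$. The function $h$ is the conjugate of $\Psi$, so $h(\bar t)=0$ and
$$h_e'(t_e)=\tau_e^{-1}(t_e)=\bar f_e\Big(\frac{t_e-\bar t_e}{\rho\bar t_e}\Big)^{\mu}.$$
The solutions are unique, with $f^*=\nabla h(t^*)$ and $D(f^*,t^*)=0$.

**Stable dynamics model.** The primal problem is to minimize $\Psi(f)=\langle f,\bar t\rangle$ over $f\in\operatorname{conv}F$ with $f\le\bar f$. Here $h(t)=\langle\bar f,t-\bar t\rangle$, and
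$$Q^*+\Psi(f)=D(f,t^*)+\langle\lambda,\bar f-f\rangle.\tag{3}$$

Our lower bounds use the following assumption. It holds when the free-flow shortest routes are unique, and hence for almost every $\bar t$.

**(U)** There is exactly one assignment $f^\circ$ at $\bar t$.

A stable dynamics instance is *congested* if $f^\circ\not\le\bar f$. It is *strictly feasible* if some $g\in\operatorname{conv}F$ satisfies $g_e<\bar f_e$ on all links.

## 3 Numerical methods and their complexity

### 3.1 The universal methods

We write Algorithms 2 and 3 of [KG] in a common notation. Start with $L_0>0$, $A_0=0$ and $u^0=t^0=\bar t$. Iteration $k$ produces a weight $\alpha_k$, an assignment $f^k$ at a point $y^k$, and a point $u^k$. The outputs are the averages
$$t^k=\frac1{A_k}\sum_{i=1}^k\alpha_iu^i,\qquad \hat f^k=\frac1{A_k}\sum_{i=1}^k\alpha_if^i,\qquad\text{where }A_k=\sum_{i=1}^k\alpha_i .$$

**UGM** takes $\alpha_k=1/L_k$, $y^k=u^{k-1}$ and
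$$u^k=\arg\min_{t\ge\bar t}\Big\{\alpha_k\big(h(t)-\langle f^k,t\rangle\big)+\tfrac12\|t-u^{k-1}\|^2\Big\}.$$

**UMST** takes the positive root $\alpha_k$ of $L_k\alpha_k^2=A_{k-1}+\alpha_k$, the point $y^k=(A_{k-1}t^{k-1}+\alpha_ku^{k-1})/A_k$, and
$$u^k=\arg\min_{t\ge\bar t}\phi_k(t),\qquad \phi_k(t)=\tfrac12\|t-\bar t\|^2+\sum_{i=1}^k\alpha_i\big(h(t)-\langle f^i,t\rangle\big).$$

Both methods try $L_k=L_{k-1}/2,\ L_{k-1},\ 2L_{k-1},\dots$ in turn. They accept the first trial with $s_k\ge0$, where
$$s_k=\tfrac12\|u^k-u^{k-1}\|^2+\frac{\varepsilon\alpha_k}2-\begin{cases}\alpha_kD(f^k,u^k)&\text{for UGM},\\ A_kD(f^k,t^k)&\text{for UMST}.\end{cases}\tag{4}$$
These are the tests of [KG], multiplied by $\alpha_k$ and $A_k$ respectively. Ties between shortest paths may be broken arbitrarily.

### 3.2 Admissible flows and stopping criteria

In the Beckmann model, $N_{stop}$ is the first $N$ with $Q(t^N)+\Psi(\hat f^N)\le\varepsilon$.

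In the stable dynamics model, [KG] fix a flow $g\in\operatorname{conv}F$ with margin $\xi=1-\max_eg_e/\bar f_e>0$. They restore the capacity constraints by the map
$$\pi(f)=\frac{\xi f+\eta g}{\xi+\eta},\qquad \eta=\big(\max_e f_e/\bar f_e-1\big)_+ .$$
Then $N_{stop}$ is the first $N$ with $Q(t^N)+\Psi(\pi(\hat f^N))\le\varepsilon$.

The effect of $g$ is measured by
$$\kappa=D(g,t^*)+\langle\lambda,(1-\xi)\bar f-g\rangle\ge0 .$$
If $\kappa=0$, complementary slackness shows that $g$ exactly solves the problem with capacities $(1-\xi)\bar f$. By (3),
$$\langle g-f^*,\bar t\rangle=Q^*+\Psi(g)=\kappa+\xi\langle\lambda,\bar f\rangle.\tag{5}$$

Below, positive constants $c,C$ and the constants implied by $\lesssim$, $\gtrsim$, $\asymp$ depend only on the instance and $L_0$. They do not depend on $\varepsilon$, $N$, $g$ or the tie-breaking.

### 3.3 Stable dynamics model

**Theorem 3.1.** *Fix a network, demands, free-flow times satisfying (U), and $L_0>0$. There is a finite union $\mathcal Z\subset\mathbb R^E$ of zero sets of nonzero polynomials of degree at most two with the following property.*

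*Let $\bar f\notin\mathcal Z$ be congested and strictly feasible. Then there is $c>0$ such that UGM and UMST satisfy*
$$\|(\hat f^N-\bar f)_+\|\ge\frac c{\sqrt N},\qquad Q(t^N)+\Psi(\pi(\hat f^N))\ge\frac{c\,\kappa}{\sqrt N}$$
*for every $\varepsilon>0$ and every $1\le N\le c\,\varepsilon^{-2}$. In particular, for each fixed $g$ with $\kappa>0$, both methods have $N_{stop}=\Theta(\varepsilon^{-2})$ as $\varepsilon\to0$.*

The upper bound in the last statement is from Theorems 3.2 and 3.6 of [KG]. By (3), the first inequality also gives an $\Omega(\varepsilon^{-2})$ bound for any test
$$Q(t^N)+\Psi(\hat f^N)+r\|(\hat f^N-\bar f)_+\|\le\varepsilon$$
with fixed $r>R$. This includes the test of Baimurzina et al. (2019).

For UMST the proof starts from an exact energy balance. The method can sustain long steps only if they lose almost no energy, which forces its line search test to be almost tight at each of them. Since $L_k$ changes by powers of two, a long enough sequence of such steps imposes one of finitely many polynomial equations on $\bar f$.

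On a fixed instance, (5) shows that the bound of [KG] has order $(1+\kappa/\xi)^2\varepsilon^{-2}$. For UGM the correct power of $\kappa/\xi$ is one.

**Theorem 3.2.** *For an instance as in Theorem 3.1 and all sufficiently small $\varepsilon$, UGM satisfies*
$$\|(\hat f^N-\bar f)_+\|\asymp\frac1{1+\varepsilon N}\qquad\text{for all }N\ge1 .$$
*If $\kappa>0$ and $\varepsilon$ is small enough, depending also on $g$, then*
$$\frac{\kappa}{\xi\,\varepsilon^2}\lesssim N_{stop}\lesssim\Big(1+\frac\kappa\xi\Big)\frac1{\varepsilon^2}.$$

### 3.4 Beckmann model

Put $\Lambda=\max_e\tau_e'(d)$ and, as in [KG], $\tilde R^2=\sum_e(\tau_e(d)-\bar t_e)^2$.

**Theorem 3.3.** *On every Beckmann instance, if $\varepsilon\le M^2\Lambda$ and $L_0\le4M^2/\varepsilon$, then UMST satisfies*
$$N_{stop}\le\Big\lceil\frac{5M^2\Lambda}{\varepsilon}\ln\Big(1+\frac{\tilde R^2}{\Lambda\varepsilon}\Big)\Big\rceil .$$

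**Theorem 3.4.** *Fix $L_0>0$ and a Beckmann instance satisfying (U), $D(f^\circ,t^*)>0$ and $f^*\notin F$. As $\varepsilon\to0$,*
$$N_{stop}=\Theta(\varepsilon^{-2})\ \text{ for UGM},\qquad N_{stop}=\Theta(\varepsilon^{-1}\log\varepsilon^{-1})\ \text{ for UMST}.$$

The condition $D(f^\circ,t^*)>0$ says that some free-flow route is not shortest at equilibrium. The upper bound for UGM is Theorem 3.4 of [KG].

## 4 An example

Take nodes $1,2,3$ and unit demands for the pairs $(1,2)$ and $(1,3)$. The links are as follows.

| Link | Endpoints | Free-flow time | Capacity |
|---|---|---|---|
| $e_1$ | $1\to2$ | 1 | varies |
| $e_2$ | $1\to2$ | 4 | 3 |
| $e_3$ | $2\to3$ | 1 | 3 |
| $e_4$ | $1\to3$ | 3 | 3 |

Assumption (U) holds, and both pairs use $e_1$ at free flow.

**Stable dynamics model.** Let $e_1$ have capacity 1, let $L_0=4/3$, and let $g$ use only $e_2$ and $e_4$. Both methods accept the first trial $\alpha_1=3/2$, since $s_1>9/8-3/4$. The time on $e_1$ becomes $5/2$.

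From then on the assignment uses $e_1$ and $e_4$ and is an equilibrium. The point $u^k$ stays fixed and every first trial is accepted. So $A_N$ grows geometrically, the gap is $O(1/A_N)$, and $N_{stop}=O(\log\varepsilon^{-1})$.

Thus the exceptional set in Theorem 3.1 cannot be dropped. For almost every nearby capacity vector, however, $\kappa>0$ and the theorem gives $N_{stop}=\Theta(\varepsilon^{-2})$.

**Beckmann model.** Let $e_1$ have capacity $1/3$, and take $\rho=0.15$ and $\mu=1/4$. Since $\tau_{e_1}(1)=13.15$, the first pair splits between $e_1$ and $e_2$ at a common time above 4. The second pair uses only $e_4$, whose time is below 5. So Theorem 3.4 applies.

## 5 Conclusion

Three of the four $\varepsilon^{-2}$ stopping bounds of [KG] are attained on broad classes of fixed instances. The fourth improves to $\varepsilon^{-1}\log\varepsilon^{-1}$ and no further. The proof of Theorem 3.1 works for any finite set $F\subset\mathbb R^E_+$, so it also covers the Lagrangian relaxation of capacity constraints over other polytopes.

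The lower bounds concern the averaged outputs of these two methods. They do not apply to other algorithms or to the dual value alone. For UMST, the constant in Theorem 3.1 comes from a compactness argument, and we have no estimate of the accuracy at which the $\varepsilon^{-2}$ regime begins.

## 6 Appendix

### 6.1 Lemmas for both models

**Lemma 6.1.** *For both methods and $k\ge2$, we have $\alpha_k\le3\alpha_{k-1}$ and $A_k\le4A_{k-1}$. Under (U), $\alpha_1$ lies in a finite set $\mathcal I\subset(0,2/L_0]$ that depends only on $F$, $\bar t$ and $L_0$.*

*Proof.* For UGM, $\alpha_k\le2\alpha_{k-1}$. For UMST, the ratio $v=\alpha_k/\alpha_{k-1}$ satisfies
$$v^2=\frac{L_{k-1}}{L_k}\,\frac{A_k}{A_{k-1}}\le2(1+v),$$
so $v<3$. The bound on $A_k$ follows.

The first iterations of the two methods coincide, and a trial with weight $\alpha$ has $\|u^1-\bar t\|\le\alpha\|f^\circ\|$. By (U), $D(f^\circ,\cdot)$ vanishes near $\bar t$. So all sufficiently small weights in the sequence $2/L_0,1/L_0,\dots$ are accepted. ∎

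The next two lemmas are the standard estimates for these methods, with the usually discarded terms retained.

**Lemma 6.2.** *For UGM and every $t\ge\bar t$,*
$$\alpha_kQ(u^k)+s_k+\tfrac12\|u^k-t\|^2\le\alpha_k\big(Q(t)-D(f^k,t)\big)+\tfrac12\|u^{k-1}-t\|^2+\frac{\varepsilon\alpha_k}2.\tag{6}$$
*Put $p^k=(u^k-u^{k-1})/\alpha_k$. If $\|p^k\|^2+Q(u^k)-Q^*\ge c_0\ge\varepsilon$ for all $k$, then*
$$c_0A_N\le4\big(Q(\bar t)-Q^*\big)+R^2+2\varepsilon N.\tag{7}$$

*Proof.* The function minimized by $u^k$ is 1-strongly convex. Together with (1) and (4), this gives (6).

Taking $t=u^{k-1}$ gives $\alpha_k\|p^k\|^2\le2(Q(u^{k-1})-Q(u^k))+\varepsilon$. Taking $t=t^*$ and summing gives $\sum_{k\le N}\alpha_k(Q(u^k)-Q^*)\le(R^2+\varepsilon A_N)/2$. Hence
$$c_0A_N\le2(Q(\bar t)-Q^*)+\varepsilon N+\tfrac12(R^2+\varepsilon A_N),$$
which implies (7). ∎

For UMST define the *energy* $W_k$ and the *loss* $\ell_k$ by
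$$W_k=A_k(Q(t^k)-Q^*)+\phi_k(t^*)-\phi_k(u^k),$$
$$\ell_k=s_k+A_{k-1}D(f^k,t^{k-1})+\alpha_kD(f^k,t^*)+B_k+J_k,$$
where
$$B_k=\phi_{k-1}(u^k)-\phi_{k-1}(u^{k-1})-\tfrac12\|u^k-u^{k-1}\|^2,$$
$$J_k=A_{k-1}h(t^{k-1})+\alpha_kh(u^k)-A_kh(t^k).$$
Strong convexity gives $B_k\ge0$, and convexity gives $J_k\ge0$. So $W_k$ and all five terms of $\ell_k$ are nonnegative.

**Lemma 6.3.** *For UMST, $W_0=R^2/2$ and*
$$W_k=W_{k-1}+\frac{\varepsilon\alpha_k}2-\ell_k.\tag{8}$$

*Proof.* Put $v=\alpha_k(h(u^k)-\langle f^k,u^k\rangle)$. From (1) and $A_kt^k=A_{k-1}t^{k-1}+\alpha_ku^k$ we get
$$\begin{aligned}
A_kQ(t^k)-A_{k-1}Q(t^{k-1})&=A_kD(f^k,t^k)-A_{k-1}D(f^k,t^{k-1})+v-J_k,\\
\phi_k(u^k)-\phi_{k-1}(u^{k-1})&=v+\tfrac12\|u^k-u^{k-1}\|^2+B_k,\\
\phi_k(t^*)-\phi_{k-1}(t^*)&=\alpha_k\big(Q^*-D(f^k,t^*)\big).
\end{aligned}$$
Combine these identities with (4). ∎

### 6.2 Proofs for the stable dynamics model

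For a vector $v$, write $v_-=(-v)_+$, and let $v_S$ be $v$ with the coordinates outside $S\subset E$ set to zero. Put
$$z^k=\sum_{i\le k}\alpha_i(f^i-\bar f)=A_k(\hat f^k-\bar f).$$
For UMST, $\phi_k(\bar t+x)=\frac12\|x\|^2-\langle z^k,x\rangle+\text{const}$. Therefore
$$u^k=\bar t+z^k_+,\qquad B_k=\langle z^{k-1}_-,z^k_+\rangle,\tag{9}$$
$$W_k\ge\tfrac12\|z^k_+-\lambda\|^2+\langle\lambda,z^k_-\rangle\ge\tfrac12R^2-\langle\lambda,z^k\rangle.\tag{10}$$

**The exceptional set.** Put
$$q=|F|,\qquad m=(q+1)(q^{q+1}+1),\qquad n=(3|E|+1)(m+1).$$
Let $\mathcal A$ be the finite set of integer powers of $\sqrt2$ in $[3^{-n},\sqrt{2n}]$. We define $\mathcal Z$ as the union of the zero sets of the following polynomials in $b\in\mathbb R^E$.

- **(Z1)** $\sum_{i=1}^ra_i(f^{(i)}_e-b_e)$, for $e\in E$, $1\le r\le n$, $a_i\in\mathcal A$ and $f^{(i)}\in F$.
- **(Z2)** $\frac12\alpha^2\|(f^\circ-b)_S\|^2-\alpha\langle f^\circ-f,\ \bar t+\alpha(f^\circ-b)_S\rangle$, for $\alpha\in\mathcal I$, $f\in F$ and $\emptyset\ne S\subset E$.
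- **(Z3)** The polynomials (13) below, for all $a_1,\dots,a_m\in\mathcal A$, all sequences of $m$ flows in $F$, all nonempty $S$, and all indices with $1\le i<i+r<i'\le m-r$.
- **(Z4)** $v'+\langle b,t'\rangle$, for one direction vector $(t',v')$ of each edge of the pointed polyhedron $\{(t,v):t\ge\bar t,\ v\ge\Phi(t)\}$.

These are finitely many nonzero polynomials, and none depends on $\bar f$ or $\varepsilon$. For the rest of this subsection, fix a congested and strictly feasible $\bar f\notin\mathcal Z$.

By (Z1), $\beta=\min_{f\in F,\,e\in E}|f_e-\bar f_e|$ is positive. By (Z4), the optimal face of the dual linear program contains no edge, so $t^*$ is unique. Also $t^*\ne\bar t$. Otherwise (3) would give $D(f^*,\bar t)=0$, hence $f^*=f^\circ$ by (U), contradicting congestion.

The following lemma is the main step.

**Lemma 6.4.** *There is $\delta>0$ such that the following holds in every run of UMST, for every $\varepsilon$. Suppose that $k>n$, that $\alpha_k\le\delta A_{k-n}$, and that*
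$$z^j_+\neq0\quad\text{and}\quad\alpha_j\le\sqrt{2n}\,\alpha_k\qquad\text{for }k-n\le j\le k.$$
*Then*
$$\sum_{j=k-n+1}^k(\ell_j+\varepsilon\alpha_j)\ge\delta\alpha_k^2 .$$

*Proof.* Suppose not, and take a sequence of counterexamples with $\delta\to0$. In each, put $\alpha=\alpha_k$ and renumber the iterations $k-n,\dots,k$ as $0,\dots,n$. Then $\ell_j+\varepsilon\alpha_j=o(\alpha^2)$ for $1\le j\le n$.

The numbers $a_j=\alpha_j/\alpha$ lie in $[3^{-n},\sqrt{2n}]$ by Lemma 6.1. Moreover,
$$a_j^2=\frac{A_j}{A_n}\,\frac{L_n}{L_j},$$
where the first factor tends to 1 and the second is an integer power of 2. Pass to a subsequence along which every $a_j$ converges to an element of $\mathcal A$, and the flows $f^j$ and the sets $S_j=\{e:z^j_e>0\}$ do not vary.

*Step 1: a stretch with constant support.* Say that a link $e$ enters at $j$ if $e\in S_j\setminus S_{j-1}$. In that case (9) gives
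$$|z_e^{j-1}|\,|z^j_e|\le B_j=o(\alpha^2).$$
Along a further subsequence, $z^i_e=o(\alpha)$ for a fixed $i\in\{j-1,j\}$.

Two entries of the same link are at least two iterations apart. They would therefore give indices $i<i'$ with
$$\sum_{i<l\le i'}a_l(f^l_e-\bar f_e)=\frac{z^{i'}_e-z_e^i}{\alpha}\to0,$$
which (Z1) excludes.

So each link enters at most once and changes its membership at most three times. Hence $S_j$ changes at most $3|E|$ times, and it equals a fixed nonempty set $S$ on some $m+1$ consecutive indices. Renumber these as $0,\dots,m$, keeping the same $\alpha$. From here on, $A_0,t^0,u^0$ denote the values at the start of this stretch. By (9),
$$u^j-u^{j-1}=\alpha_j(f^j-\bar f)_S\qquad(1\le j\le m).$$

*Step 2: one equation per iteration.* For $1\le j<m$, the quantities $s_j$, $\varepsilon\alpha_j$ and $A_jD(f^{j+1},t^j)$ are all $o(\alpha^2)$. So (4) gives
$$\begin{aligned}\langle f^j-f^{j+1},A_jt^j\rangle&=A_jD(f^j,t^j)-A_jD(f^{j+1},t^j)\\&=\tfrac12\alpha_j^2\|(f^j-\bar f)_S\|^2+o(\alpha^2).\end{aligned}\tag{11}$$
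Put $X=A_0t^0/\alpha^2$, $U=u^0/\alpha$ and $T_j=a_1+\dots+a_j$. Define
$$Y_j(b)=\sum_{1\le l\le i\le j}a_ia_l\,(f^l-b)_S,$$
$$P_j(b)=\tfrac12a_j^2\|(f^j-b)_S\|^2-\langle f^j-f^{j+1},Y_j(b)\rangle .$$
Since $A_jt^j/\alpha^2=X+T_jU+Y_j(\bar f)$, equation (11) becomes
$$\langle f^j-f^{j+1},\,X+T_jU\rangle=P_j(\bar f)+o(1).\tag{12}$$

*Step 3: eliminating $X$ and $U$.* These vectors need not be bounded, so we cancel them exactly. Split $f^1,\dots,f^m$ into $q^{q+1}+1$ blocks of length $q+1$. Two blocks coincide, and every block contains a repeated flow. So there are indices $1\le i<i+r<i'\le m-r$ with
$$f^i=f^{i+r},\qquad f^{i+l}=f^{i'+l}\quad(0\le l\le r).$$
For $0\le l<r$ we have $T_{i+l}<T_{i'}\le T_{i'+l}$. Define $\theta_l\in[0,1]$ by
$$\theta_lT_{i+l}+(1-\theta_l)T_{i'+l}=T_{i'}.$$

Add the equations (12), with weight $\theta_l$ for $j=i+l$ and weight $1-\theta_l$ for $j=i'+l$. The left sides sum to
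$$\sum_{l=0}^{r-1}\langle f^{i+l}-f^{i+l+1},X+T_{i'}U\rangle=\langle f^i-f^{i+r},X+T_{i'}U\rangle=0 .$$
Thus $P(\bar f)\to0$, where
$$P(b)=\sum_{l=0}^{r-1}\big[\theta_lP_{i+l}(b)+(1-\theta_l)P_{i'+l}(b)\big].\tag{13}$$

The coefficients of $P$ are continuous in the positive numbers $a_j$. So $\bar f$ is a zero of a polynomial (13) with all $a_j\in\mathcal A$. This polynomial is nonzero, because its quadratic part is a positive multiple of $\|b_S\|^2$. This contradicts (Z3). ∎

**Proof of Theorem 3.1.**

*The first iteration leaves a lasting overload.* We have $s_1=\omega(\alpha_1)+\varepsilon\alpha_1/2$, where
$$\omega(\alpha)=\tfrac12\alpha^2\|(f^\circ-\bar f)_+\|^2-\alpha D\big(f^\circ,\ \bar t+\alpha(f^\circ-\bar f)_+\big).$$
By congestion, $\omega(\alpha)$ is the value at $\bar f$ of a polynomial (Z2). So $s=\min_{\alpha\in\mathcal I}|\omega(\alpha)|$ is positive. If $\varepsilon\alpha_1\le s$, then $s_1\ge0$ forces $\omega(\alpha_1)\ge s$, and hence $s_1\ge s$.

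Both methods satisfy $\langle\lambda,z^N\rangle\ge s_1-\varepsilon A_N/2$. For UMST this follows from (8) and (10). For UGM, summing (6) with $t=\bar t$ and using convexity gives
$$A_N\big(Q(t^N)+\Psi(\hat f^N)\big)\le\varepsilon A_N/2-s_1,\tag{14}$$
and the left side is at least $-\langle\lambda,z^N\rangle$ by (3). Consequently,
$$R\|z^N_+\|\ge\langle\lambda,z^N\rangle\ge s/2\qquad\text{whenever }N\ge1\text{ and }\varepsilon A_N\le s.\tag{15}$$

*The weights of UMST.* Suppose that $\varepsilon A_N\le s$. By (8),
$$W_k+\sum_{j\le k}\ell_j\le\tfrac12(R^2+s)\qquad(k\le N).$$
Choose a link with $\lambda_e>0$. Then (10) gives $|z_e^k|\lesssim1$. Since $\beta\alpha_k\le|z_e^k-z_e^{k-1}|$, we get $\alpha_k\le\bar\alpha$ for a constant $\bar\alpha$.

Split $\Sigma=\sum_{k\le N}\alpha_k^2$ into three parts.

1. Indices with $k\le n$ or $A_{k-n}<\bar\alpha/\delta$ form an initial segment. Its total weight is at most $\bar\alpha/\delta+n\bar\alpha$, so it contributes $O(1)$.
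2. Consider the other indices for which $\alpha_j>\sqrt{2n}\,\alpha_k$ for some $k-n\le j<k$. Each satisfies $\alpha_k^2\le\frac1{2n}\sum_{j=k-n}^{k-1}\alpha_j^2$. Together they contribute at most $\Sigma/2$.
3. By (15), Lemma 6.4 applies to all remaining indices. They contribute at most $\frac n\delta\big(\sum_{j\le N}\ell_j+\varepsilon A_N\big)=O(1)$.

Hence $\Sigma\lesssim1$. The Cauchy–Schwarz inequality gives $A_N\le C_1\sqrt N$ for a constant $C_1$.

Now choose $c$ so that $\sqrt c\,\max\{4C_1,2/L_0\}\le s$. We have $A_1\le2/L_0$ and $A_N\le4A_{N-1}$ for $N\ge2$. Induction therefore shows that $\varepsilon A_N\le s$ and $A_N\le C_1\sqrt N$ for all $N\le c\,\varepsilon^{-2}$.

*The weights of UGM.* If $u^k_e>\bar t_e$ for some $e$, then $|p^k_e|=|f^k_e-\bar f_e|\ge\beta$. Otherwise $u^k=\bar t$. So (7) applies with $c_0=\min\{\beta^2,Q(\bar t)-Q^*\}$ and gives
$$A_N\lesssim1+\varepsilon N\qquad\text{for }\varepsilon\le c_0.\tag{16}$$
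For small $c$ and $1\le N\le c\,\varepsilon^{-2}$, this again yields $\varepsilon A_N\le s$ and $A_N\lesssim\sqrt N$.

*The violation and the gap.* For both methods, (15) now gives
$$\|(\hat f^N-\bar f)_+\|=\|z^N_+\|/A_N\gtrsim N^{-1/2}.$$
So the number $\eta$ in the definition of $\pi(\hat f^N)$ satisfies $\eta\gtrsim N^{-1/2}$. By (3), $Q^*+\Psi(\hat f^N)\ge-\eta\langle\lambda,\bar f\rangle$. Combining this with (5) and the linearity of $\Psi$, we obtain
$$Q(t^N)+\Psi(\pi(\hat f^N))\ge\frac{\kappa\eta}{\xi+\eta}.\tag{17}$$
Since $\xi\le1$, the right side is $\gtrsim\kappa N^{-1/2}$. Decreasing $c$ if necessary completes the proof. ∎

**Proof of Theorem 3.2.** The function $Q$ is polyhedral and has a unique minimizer. So $Q(t)-Q^*\ge\sigma\|t-t^*\|$ for some $\sigma>0$ and all $t\ge\bar t$. With $r_k=\|u^k-t^*\|$, inequality (6) gives
$$r_k^2+2\sigma\alpha_kr_k\le r_{k-1}^2+\varepsilon\alpha_k .$$
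Fix $r>0$ smaller than $s/(8R)$ and than every positive $\lambda_e$. Let $\varepsilon\le\sigma r$.

If $r_k>r$, then $r_k^2\le r_{k-1}^2-\sigma r\alpha_k$. Such indices $k\ge1$ therefore form an initial segment of total weight at most $R^2/(\sigma r)$. By (2), every trial with weight at most $\varepsilon/M^2$ is accepted. So $\alpha_k\gtrsim\varepsilon$, and the segment is finite. Let $k_0\ge1$ be the first index after it. Lemma 6.1 gives $A_{k_0}\lesssim1$, so (15) holds for $N\le k_0$ when $\varepsilon$ is small.

For $k>k_0$, the constraint $t_e\ge\bar t_e$ is inactive at $u^k$ on all links with $\lambda_e>0$. Hence, for $N>k_0$,
$$\langle\lambda,z^N\rangle=\langle\lambda,z^{k_0}\rangle+\langle\lambda,u^N-u^{k_0}\rangle\ge s/2-2Rr\ge s/4 .$$
In the other direction, $z^N\le u^N-\bar t$ and $r_N\le\max\{R,r\}$. Thus $\|z^N_+\|\asymp1$ for all $N\ge1$.

The bounds $\alpha_1\gtrsim1$, $\alpha_k\gtrsim\varepsilon$ and (16) give $A_N\asymp1+\varepsilon N$. This proves the first claim and shows that $\eta\asymp(1+\varepsilon N)^{-1}$.

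If $\varepsilon\le\kappa/2$, then by (17) stopping requires $\eta\le2\varepsilon\xi/\kappa$. This gives the lower bound on $N_{stop}$ for small $\varepsilon$.

For the upper bound, (6) gives $Q(t^N)-Q^*\le R^2/(2A_N)+\varepsilon/2$. Together with (5) and (14), this implies
$$Q(t^N)+\Psi(\pi(\hat f^N))\le\frac\varepsilon2+\frac{R^2}{2A_N}+\eta\Big(\frac\kappa\xi+\langle\lambda,\bar f\rangle\Big).$$
The right side is at most $\varepsilon$ once $N\ge C(1+\kappa/\xi)\varepsilon^{-2}$. ∎

### 6.3 Proofs for the Beckmann model

Since $\nabla h(\bar t)=0$ and $\hat f^k\ge0$, the gradient of $\phi_k$ vanishes at its minimizer. So every trial of UMST satisfies
$$u^k-\bar t+A_k\nabla h(u^k)=A_k\hat f^k.\tag{18}$$
In particular, $0\le\nabla h(u^k)\le\hat f^k$. All points $u^k$ and $t^k$ therefore lie in the box $\mathcal B=\prod_e[\bar t_e,\tau_e(d)]$, as does $t^*$. On this box $h$ is $1/\Lambda$-strongly convex. Subtracting consecutive equations (18) gives
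$$u^k-u^{k-1}+A_k\big(\nabla h(u^k)-\nabla h(u^{k-1})\big)=\alpha_k\big(f^k-\nabla h(u^{k-1})\big).\tag{19}$$

**Proof of Theorem 3.3.** The vectors $f^k$ and $\nabla h(u^{k-1})$ are nonnegative and have norm at most $M/\sqrt2$. So the right side of (19) has norm at most $\alpha_kM$. Taking the inner product with $u^k-u^{k-1}$ gives
$$\|u^k-u^{k-1}\|\le\frac{\alpha_kM\Lambda}{\Lambda+A_k}.$$
Since $A_k(t^k-y^k)=\alpha_k(u^k-u^{k-1})$, inequality (2) yields
$$A_kD(f^k,t^k)\le\frac{\alpha_k^2M^2\Lambda}{\Lambda+A_k}.\tag{20}$$
Put $\theta=\varepsilon/(4M^2\Lambda)\le1/4$. By (20), every trial with weight at most $2\theta(\Lambda+A_{k-1})$ is accepted.

We show by induction that $\alpha_k\ge\theta(\Lambda+A_{k-1})$. Doubling $L_k$ at most halves the weight, so this holds whenever a trial was rejected at iteration $k$. Suppose instead that the first trial is accepted. For $k=1$ we have $\alpha_1=2/L_0\ge\theta\Lambda$. For $k\ge2$,
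$$\alpha_k\ge\sqrt2\,\alpha_{k-1}\ge\theta(\Lambda+A_{k-2})+\theta\alpha_{k-1}=\theta(\Lambda+A_{k-1}).$$
It follows that $\Lambda+A_N\ge\Lambda(1+\theta)^N$.

Sum (8), using $\ell_k\ge\alpha_kD(f^k,t^*)$ and the identity
$$\phi_N(t^*)=\tfrac12R^2+A_NQ^*-\sum_{k\le N}\alpha_kD(f^k,t^*).$$
This gives $A_NQ(t^N)\le\phi_N(u^N)+\varepsilon A_N/2$. Also
$$\phi_N(u^N)\le\phi_N(\tau(\hat f^N))\le\tfrac12\tilde R^2-A_N\Psi(\hat f^N).$$
So the method stops once $A_N\ge\tilde R^2/\varepsilon$. It remains to use $\ln(1+\theta)\ge4\theta/5$. ∎

**Proof of Theorem 3.4.** For both methods, Fenchel's inequality gives
$$Q(t^N)+\Psi(\hat f^N)\ge Q^*+\Psi(\hat f^N)\ge D(\hat f^N,t^*)\ge\frac{\alpha_1}{A_N}D(f^\circ,t^*).$$
By Lemma 6.1, there is a constant $c_1\in(0,1]$ such that stopping requires
$$A_N\ge c_1/\varepsilon.\tag{21}$$

*UGM.* The optimality condition for $u^k$ is $p^k=f^k-\nabla h(u^k)$. For each $f\in F$, the function $\|f-\nabla h(u)\|^2+Q(u)-Q^*$ is continuous and coercive on $u\ge\bar t$. It never vanishes, because $f^*\notin F$. So (7) applies for small $\varepsilon$ and gives $A_N\lesssim1+\varepsilon N$. With (21), this yields $N_{stop}\gtrsim\varepsilon^{-2}$.

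*UMST.* We show that the energy decays as a power of $A_k$ until it reaches the level $\varepsilon A_k$. This forces short steps over logarithmically many scales of $A_k$. The proof uses two standard devices: the change of variables used for energies of power growth, and a cross term as in Lyapunov functions for damped oscillators.

*Step 1: the geometry of $h$.* With powers taken coordinatewise, put
$$V(t,t')=h(t)-h(t')-\langle\nabla h(t'),t-t'\rangle,$$
$$\varrho(t,t')=\big\|(t-\bar t)^{(1+\mu)/2}-(t'-\bar t)^{(1+\mu)/2}\big\| .$$
For $t,t'\in\mathcal B$ and $\gamma\in[0,1]$ we have
$$V(t,t')\asymp\langle\nabla h(t)-\nabla h(t'),t-t'\rangle\asymp\varrho(t,t')^2\gtrsim\|t-t'\|^2,\tag{22}$$
$$(1-\gamma)h(t)+\gamma h(t')-h\big((1-\gamma)t+\gamma t'\big)\gtrsim\gamma(1-\gamma)\varrho(t,t')^2.\tag{23}$$

To check this, fix a link on which $t$ and $t'$ differ. Let $0\le a<b$ be the numbers $t_e-\bar t_e$ and $t'_e-\bar t_e$ in increasing order. For $0<\nu\le1$,
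$$\nu b^{\nu-1}(b-a)\le b^\nu-a^\nu\le b^{\nu-1}(b-a).$$
Taking $\nu=\mu$ and $\nu=(1+\mu)/2$ shows that the link contributes $\asymp b^{\mu-1}(b-a)^2$ to both middle expressions in (22). Between $t_e$ and $t_e'$ we have $h_e''\gtrsim b^{\mu-1}\gtrsim1$, which gives the lower bounds in (22) and (23). Finally, $V(t,t')$ is at most the inner product in (22) by convexity.

By (18),
$$W_k=A_k(Q(t^k)-Q^*)+\tfrac12\|u^k-t^*\|^2+A_kV(t^*,u^k),\qquad B_k=A_{k-1}V(u^k,u^{k-1}).\tag{24}$$
Also $Q(t)-Q^*=D(f^*,t)+V(t,t^*)\gtrsim\varrho(t,t^*)^2$. Hence
$$W_k\gtrsim A_k\big(\varrho(t^k,t^*)^2+\varrho(u^k,t^*)^2\big).\tag{25}$$

*Step 2: the loss of one iteration.* Put $\gamma_k=\alpha_k/A_k$ and $\varrho_k=\varrho(u^k,t^{k-1})$. Call $k$ *regular* if $A_{k-1}\ge A_*$ and $\varepsilon A_k\le1$, where $A_*\ge1$ is a sufficiently large constant. We claim that
$$\ell_k\gtrsim\alpha_k(\gamma_k+\varrho_k^2)\qquad\text{for regular }k.\tag{26}$$
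By Lemma 6.1, $1-\gamma_k\ge1/4$. So (23) gives $J_k\gtrsim\alpha_k\varrho_k^2$. It remains to show that $\ell_k\gtrsim\alpha_k\gamma_k$.

If $D(f^k,t^*)>0$, then $\ell_k\gtrsim\alpha_k$ because $F$ is finite. Otherwise $\langle f^k-f^*,t^*\rangle=0$. Since $t^*>0$ and $f^k\ne f^*$, there is a link with $f_e^*>0$ and $f^k_e\ne f^*_e$.

By (8), $W_{k-1}$ and $W_k$ are at most $(R^2+1)/2$. By (25), the points $u^{k-1}$ and $u^k$ are therefore within $O(A_*^{-1/2})$ of $t^*$. For large $A_*$, their $e$-th coordinates lie in a fixed neighbourhood of $t_e^*>\bar t_e$ on which $h_e'$ is Lipschitz, and $|f^k_e-h_e'(u_e^{k-1})|\gtrsim1$.

Coordinate $e$ of (19) now gives $|u^k_e-u_e^{k-1}|\gtrsim\gamma_k$. So $B_k\gtrsim A_k\gamma_k^2=\alpha_k\gamma_k$, which proves (26).

*Step 3: decay of the energy.* Define
$$G_k=A_k\big[h(t^*)-h(t^k)+\langle\hat f^k,t^k-t^*\rangle\big].$$
By (18),
$$G_k=A_k\big[V(t^*,u^k)-V(t^k,u^k)\big]+\langle u^k-\bar t,t^k-t^*\rangle .$$
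Apply (22), (25), the triangle inequality for $\varrho$, and $\|t^k-t^*\|\le A_k\|t^k-t^*\|^2+1/A_k$. This gives
$$|G_k|\lesssim W_k+1/A_k.\tag{27}$$

For regular $k$, the definition of $G_k$ gives
$$\begin{aligned}G_k-G_{k-1}={}&\alpha_k\big[h(t^*)-h(t^k)+\langle f^k,t^k-t^*\rangle\big]\\&+A_{k-1}\big[h(t^{k-1})-h(t^k)+\langle\hat f^{k-1},t^k-t^{k-1}\rangle\big].\end{aligned}$$
By (1) and (20), the first bracket is at most $Q^*-Q(t^k)+M^2\Lambda\gamma_k^2$. By convexity, the second is at most
$$\gamma_k\langle\hat f^{k-1}-\nabla h(t^{k-1}),u^k-t^{k-1}\rangle .$$
Equation (18) gives $\|\hat f^{k-1}-\nabla h(u^k)\|\lesssim\gamma_k+1/A_k$. So by (22) the second bracket is at most $C\gamma_k(\varrho_k^2+\gamma_k^2+A_k^{-2})$. Using (26), we conclude that
$$\alpha_k(Q(t^k)-Q^*)\le G_{k-1}-G_k+C\big(\ell_k+\alpha_kA_k^{-2}\big).\tag{28}$$

Each coordinate of $t^k$ lies between those of $t^{k-1}$ and $u^k$. Hence $\varrho(u^k,t^*)\le\varrho_k+\varrho(t^k,t^*)$. With (22), (24) and (26), this gives
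$$\gamma_kW_k\lesssim\alpha_k(Q(t^k)-Q^*)+\ell_k.\tag{29}$$

Now take indices $a<b$ with $A_a\ge A_*$ and $\varepsilon A_b\le1$. The following sums run over $a<k\le b$. By (8),
$$\sum\ell_k\le W_a+\varepsilon A_b,\qquad W_k\ge W_b-\varepsilon A_b\quad(a\le k\le b).\tag{30}$$
Also $\sum\alpha_kA_k^{-2}\le1/A_a$. Summing (28) and (29) and using (27), we get
$$\sum\gamma_kW_k\lesssim W_a+\varepsilon A_b+1/A_a .$$
Lemma 6.1 gives $\sum\gamma_k\ge\frac14\ln(A_b/A_a)$. Together with (30), this yields a constant $C_2$ such that
$$W_b\le\varepsilon A_b+C_2\,\frac{W_a+\varepsilon A_b+1/A_a}{\ln(A_b/A_a)}.\tag{31}$$

*Step 4: counting iterations.* Fix $K>\max\{A_*,2/L_0\}$ with $\ln(K/4)\ge\max\{4,2C_2\}$. Run the method without stopping. For $j\ge1$, let $k_j$ be the first index with $A_{k_j}\ge K^j$. It exists for small $\varepsilon$ by the proof of Theorem 3.3, and $A_{k_j}<4K^j$ by Lemma 6.1.

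Let $j_*$ be the largest integer with $4K^{j_*}\le c_1/\varepsilon$. By (21), $N_{stop}>k_{j_*}$. For $1\le j<j_*$, inequality (31) gives
$$W_{k_{j+1}}\le\tfrac12W_{k_j}+6\varepsilon K^{j+1}+\tfrac12K^{-j}.$$
Since $W_{k_1}\lesssim1$, it follows that $W_{k_j}\lesssim2^{-j}+\varepsilon K^j$.

Over the range $k_j<k\le k_{j+1}$ we have $\sum\gamma_k\ge1$. Over the same range, (26) and (30) give
$$\sum\gamma_k^2\lesssim K^{-j}\sum\ell_k\lesssim(2K)^{-j}+\varepsilon .$$
By the Cauchy–Schwarz inequality, $k_{j+1}-k_j\gtrsim1/\varepsilon$ whenever $(2K)^j\ge1/\varepsilon$ and $j<j_*$. The number of such $j$ is
$$\Big(\frac1{\ln K}-\frac1{\ln2K}\Big)\ln\frac1\varepsilon-O(1).$$
Hence $N_{stop}\gtrsim\varepsilon^{-1}\log\varepsilon^{-1}$ for small $\varepsilon$. Theorem 3.3 gives the matching upper bound. ∎
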